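# Two Sweeps, One Histogram: What the Row and Column Pipelines of RNNPool Have in Common

Claude

*Autonomous unpublished manuscript*

## Abstract

Max and average pooling give the same answer whether a patch is reduced rows first or columns first. Learned pooling need not, and RNNPool runs both orders and concatenates the results. We ask which features both orders can compute, and show that they are essentially those of classical pooling. If line summaries take $K$ values, then outside $K-1$ rows and $K-1$ columns such a feature sees only histograms of the pixels in a bounded number of blocks, whatever the patch size. For finite-state RNNs, the exceptional lines lie near the border and the blocks are periodic. As a result, equality of a row pipeline and a column pipeline is decidable, although inclusion is not. For analytic RNNs with $d$ hidden units on one channel, the histograms are replaced locally by $d^2$ sums, and $d^2$ is optimal. Finally, on a random binary patch of any size, the two sweeps of a $b$-bit RNN share at most $b^2\log_2 e$ bits of information. This follows from a product inequality whose optimal constant we determine for every finite pixel distribution.

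## 1 Introduction

Pooling a large patch in little memory is naturally done in two stages: summarize each row, then combine the summaries. For max and average pooling, starting with the columns gives the same result. These operators also ignore how the pixels are arranged, which limits their use on large patches.

Saha et al. [1] introduced RNNPool to retain spatial structure. One recurrent network summarizes each row, and a second combines the row summaries. A parallel pipeline does the same for columns, and the outputs are concatenated.

This design raises a question: **what do the two pipelines have in common?** Both can compute a maximum or a sum. One might expect that with enough hidden state they could also agree on richer descriptions of the patch.

We show that they cannot, once the patch is large compared with the state. Apart from a few exceptional lines, any feature available to both pipelines is a function of counts or sums of single-pixel terms. So the two familiar properties of classical pooling are linked: indifference to the order of reduction forces indifference to arrangement.

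Our contributions are:

- A structure theorem for features computable from both row and column summaries, for every finite number of states, with nearly matching examples.
- A characterization for finite-state RNNs, and an algorithm that decides whether two pipelines agree on patches of all sizes.
- A version for real hidden vectors, with the optimal number of sums.
- A sharp bound on the mutual information between the sweeps that does not depend on the patch size.

## 2 Related Work

**Recurrent spatial operators:** ReNet [2] and RNNPool [1] sweep images horizontally and vertically. Their expressiveness was probed experimentally. We know of no analysis of the overlap between the two sweeps.

**Consistent aggregation:** Economists have long asked when a table can be aggregated in either order. Nataf [3] showed that smooth scalar aggregates with nonvanishing derivatives must be additively separable. Aczél and Maksa [4] obtained abelian group solutions under injectivity and surjectivity assumptions. Those assumptions exclude even max pooling.

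**Polymorphisms:** The closest results concern Boolean matrices with one-bit summaries. Dokow and Holzman [5], Chase et al. [6], and most generally Chase and Filmus [7] classified the cases in which the two orders agree. Over larger alphabets, Dokow and Holzman [8] studied when only trivial solutions exist. Our results compare with this work as follows:

a. We allow any finite number of summary values, or analytic summaries of any dimension, with no invertibility or unanimity assumption.

b. We describe every solution, up to the number of blocks and exceptional lines. For one bit or one real number, the explicit descriptions in [7] and [3] are finer.

c. We also bound the dependence between the sweeps when they agree on nothing exactly.

**Techniques:** Multilinear extensions are used for the Boolean problem in [6, 7]. Our exchange step adapts the Eckmann–Hilton argument [9], with a formal mixture of pixel values in place of the missing unit. Kock [10] observed that interchange laws without units force some commutativity in the interior of an array. Szegedy [11] derived commutative structure from small communication across *all* partitions of the input, whereas we assume it only for single rows and columns. Our information bound uses the tensorization of strong data processing inequalities, which goes back to Ahlswede and Gács [12].

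## 3 What is a Common Feature?

A patch is a matrix $X\in\Sigma^{r\times c}$ with rows $X_i$ and columns $X^j$. Fix a row summary $\rho:\Sigma^c\to Q$ and a column summary $\gamma:\Sigma^r\to Q$. The two *sweeps* are

$$R(X)=(\rho(X_1),\dots,\rho(X_r)),\qquad C(X)=(\gamma(X^1),\dots,\gamma(X^c)).$$

A function $F$ of the patch is a **common feature** if it is a function of $R(X)$ and also a function of $C(X)$.

In RNNPool, $\rho$ and $\gamma$ return the final state of the first RNN. We take its initial state to be fixed, and Proposition 4 covers initial states that vary between lines. The definition leaves the second stage unrestricted, so it applies to a second RNN of any size.

The maximum and the parity of the number of black pixels are common features, for suitable small summaries. So is *any* one-bit property of the top row: the row summary evaluates the property, and each column summary copies its first pixel. This is why a structure theorem must allow exceptional lines.

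For an integer $N$, the *clipped* value of a count $n$ is $n$ if $n<N$, and $N+(n\bmod N)$ otherwise. Clipped counts can be added using finitely many states.

## 4 Which Features are Common?

**Summaries with finitely many values:** Our main result assumes nothing about how the summaries are computed. The proof is in Appendix A.

**Proposition 1.** *Let $|\Sigma|=s$ and $|Q|\le K$ with $K\ge2$. Put $T=K^{Ks^2}$ and $N=(2^K)!$. There are a set $I$ of at most $K-1$ rows, a set $J$ of at most $K-1$ columns, and partitions of the remaining rows and columns into at most $T$ classes each, such that every common feature is determined by:*

1. *the summaries of the rows in $I$ and the columns in $J$, and the pixels in $I\times J$;*
2. *the clipped count of each pixel value in each block, where a block is the product of a row class and a column class.*

In particular, shuffling the pixels of a block changes no common feature. None of the bounds depends on $r$ or $c$.

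There is a converse. Enlarge the summary of a row to include its pixels in $J$ and its clipped counts in each column class, and do likewise for columns. The number of summary values remains bounded in terms of $K$ and $s$, and all the data in (1) and (2) become common.

**Finite-state RNNs:** A quantized RNN is a finite automaton and can read lines of any length. Call a pipeline *finite-state* if both of its stages are finite automata. This includes a bidirectional second stage.

Given integers $t$ and $p$, call the first and last $t$ rows and columns the *border*. The *signature* $\sigma(X)$ consists of the data in Proposition 1, with the border lines as $I$ and $J$, and the residue classes modulo $p$ as the classes.

**Proposition 2.** *Suppose finite automata compute $\rho$ and $\gamma$.*

*(a) There are computable $t$ and $p$ such that, at every patch size, every common feature is a function of $\sigma(X)$. Conversely, $\sigma$ is computed by a finite-state pipeline in either order.*

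*(b) It is decidable whether a finite-state row pipeline and a finite-state column pipeline have equal outputs on all patches of all sizes.*

The proof is in Appendix B. The one-sided version of (b) is undecidable. Indeed, given regular languages $L$ and $L'$, it is undecidable whether some patch has all rows in $L$ and all columns in $L'$ ([13]; see [14, Corollary 5]). Let the row pipeline accept when all rows lie in $L$, and the column pipeline accept when some column lies outside $L'$. The first acceptance implies the second exactly when no such patch exists.

**Real hidden states:** An RNN with sigmoid and tanh units computes a real analytic summary. Here the bounds are polynomial in the hidden dimension $d$, which is called $h_1$ in [1].

**Proposition 3.** *Let $\rho:\mathbb R^c\to\mathbb R^d$ and $\gamma:\mathbb R^r\to\mathbb R^d$ be analytic. There are sets $I$ and $J$, of at most $2d$ rows and $2d$ columns, with the following property. Every patch in a dense open set has a neighborhood, and analytic functions $\phi_{ij}$ of one variable with values in $\mathbb R^{d^2}$, such that on this neighborhood every $C^1$ common feature has the form*

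$$F(X)=\Psi\Big((X_i)_{i\in I},\ (X^j)_{j\in J},\ \sum_{i\notin I,\ j\notin J}\phi_{ij}(X_{ij})\Big)$$

*for some $C^1$ function $\Psi$.*

The proof is in Appendix C. For example, with 8 hidden units on a $64\times64$ patch, at least 2304 pixels enter only through 64 sums.

**Rotation symmetry:** Suppose the row pipeline alone computes a feature $F$ of square patches that is invariant under a quarter turn. The rows of the turned patch are the reversed columns of the original. Hence $F$ is common for $\rho$ and $\gamma(v)=\rho(\mathrm{reverse}(v))$. The same holds if $F$ is only equivariant, so that its value on the turned patch determines $F(X)$. By Propositions 1 and 3, imposing this symmetry on one pipeline reduces it to histogram or sum pooling outside the exceptional lines.

**Without weight sharing:** If every line has its own summary function, the whole diagonal can be common. Most of the patch is nevertheless pooled through a few histograms.

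**Proposition 4.** *Let each row and column have its own summary with at most $K$ values, and let $\varepsilon>0$. There are at most $T^2/\varepsilon$ disjoint sets of cells, covering all but $\varepsilon rc+(K-1)(r+c)$ cells, such that every common feature is invariant under permuting the pixels within each set.*

## 5 How Much Information is Shared?

The preceding results concern exact agreement. The sweeps might still be strongly correlated without agreeing exactly. We rule this out for independent pixels.

Let the pixels be i.i.d. with a distribution $\mu$ of full support on a finite alphabet with at least two letters. Write $H(\rho)$ and $H(\gamma)$ for the entropies of one row summary and one column summary, in nats. Define

$$\varphi(x)=x\ln x-x+1,\qquad \langle P,P'\rangle=\sum_a\frac{P(a)P'(a)}{\mu(a)},$$

$$\kappa(\mu)=\sup_{P,P'\ne\mu}\ \frac{\varphi(\langle P,P'\rangle)}{D(P\|\mu)\,D(P'\|\mu)},$$

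where $P$ and $P'$ range over distributions on $\Sigma$ and $D$ is relative entropy.

**Proposition 5.** *For all $r$, $c$, $\rho$ and $\gamma$,*

$$\mathrm I(R;C)\le\kappa(\mu)\,H(\rho)\,H(\gamma).$$

*For each $\mu$, no smaller constant works. Moreover, $\kappa(\mu)\le(\min_a\mu(a))^{-2}$, and $\kappa=1/\ln^2 2$ for fair bits.*

The proof is in Appendix D. With all quantities measured in bits, the constant for fair bits is $\log_2e\approx1.44$. It is approached by min pooling the rows and max pooling the columns.

On an $n\times n$ binary patch, each sweep with $b$-bit summaries can hold $nb$ bits, but at most $b^2\log_2e$ bits are shared. For $b\ll n$, almost none of this capacity is spent twice.

## 6 Evaluation of the Bounds

The first two examples use binary pixels and $K\ge3$.

**Exceptional lines:** Let $F=1$ when exactly one of the first $K-2$ rows is nonzero and that row has the form $0\cdots01\cdots1$. A row summary needs three values. A column reports its first $K-2$ pixels if they contain at most one 1, and reports failure otherwise, which takes $K$ values. Exchanging any two cells within one of these rows can change $F$. So on wide patches, $K-2$ rows must be exceptional, against our bound of $K-1$.

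**Number of classes:** Choose words $w_1,\dots,w_{K-1}$ so that every pattern $(w_1(j),\dots,w_{K-1}(j))$ occurs at $K$ or more positions $j$, and take $r\ge K$. Let $F=k$ if all rows equal $w_k$, and $F=0$ otherwise. Rows need $K$ summary values. Columns need three: all zeros, all ones, or neither. Columns with different patterns cannot share a class, so $2^{K-1}$ classes are needed, against our bound of $2^{4K\log_2K}$.

**Number of sums:** A diagonal linear RNN computes $u\mapsto Vu$ with $V_{aj}=\lambda_a^{n-j}$. For distinct positive $\lambda_1,\dots,\lambda_d$, every $d\times d$ minor of $V$ is nonzero. The feature $VXV^\top$ is common. If $n\ge3d$, it has rank $d^2$ in the pixels outside any $2d$ rows and $2d$ columns. Thus $d^2$ sums are necessary.

**Shared bits:** Take $V$ of rank $b$ over $\mathbb F_2$ instead. Then $VXV^\top$ consists of $b^2$ uniform common bits, so the quadratic dependence on $b$ is necessary.

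## 7 Conclusions

Outside a bounded set of lines, the two pipelines of RNNPool can agree only on histograms or, locally for analytic states, on sums. On independent pixels, their shared information is bounded by a sharp constant times the product of their per-line entropies.

These results have content when the patch is large relative to the state. They do not constrain the small patches used in the image classifiers of [1]. Extending Proposition 3 to several channels, and Proposition 5 to spatially correlated pixels, remains open.

## Broader Impact

This work is theoretical. It may help designers of small vision models judge what is lost by dropping a sweep or imposing a symmetry. It introduces no models or data.

## A Summaries with Finitely Many Values

Regard the values of $\rho$, $\gamma$ and $F$ as basis vectors of real vector spaces. Extend these maps linearly to formal linear combinations of words or patches.

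A *mixture* is a vector $z\in\mathbb R^\Sigma$ with $\sum_az_a=1$. Let $u[j\leftarrow a]$ be the word $u$ with position $j$ overwritten by $a$, and put $u[j\leftarrow z]=\sum_az_a\,u[j\leftarrow a]$. Overwriting also extends linearly.

Call position $i$ **free** for $\gamma$ if, for some mixture $z$, the span of the vectors $\gamma(v[i\leftarrow z])$, $v\in\Sigma^r$, contains every value of $\gamma$. The **type** of position $i$ is the subspace

$$L_i=\mathrm{span}\{(\gamma(v[i\leftarrow a]))_{a\in\Sigma}:v\in\Sigma^r\}\subseteq(\mathbb R^Q)^\Sigma .$$

Both notions are defined in the same way for $\rho$.

A type is spanned by a list of $Ks$ tuples, each chosen from at most $K^s$ possibilities. So there are at most $T$ types. The type determines freeness: $i$ is free exactly when, for some $z$, the image of $L_i$ under $(y_a)\mapsto\sum_az_ay_a$ contains every component of every member of $L_i$.

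**Claim 1.** *At most $K-1$ positions are not free.*

**Proof.** For mixtures $z^{i+1},\dots,z^r$, let

$$E_i=\mathrm{span}\{\gamma(v_1,\dots,v_i,z^{i+1},\dots,z^r):v_1,\dots,v_i\in\Sigma\}.$$

Let $d_i$ be the largest dimension of $E_i$ over all choices of mixtures. Since $E_{i-1}\subseteq E_i$, we have $1=d_0\le\dots\le d_r\le K$. It suffices to show that $i$ is free whenever $d_{i-1}=d_i$.

Choose $z^i,\dots,z^r$ attaining $d_{i-1}$. Fix $z^i$, and let $M$ be the span of all $\gamma(v[i\leftarrow z^i])$. Small changes to $z^{i+1},\dots,z^r$ cannot lower the dimension of $E_{i-1}$. So $E_i=E_{i-1}\subseteq M$ on an open set of these mixtures.

The vector $\gamma(v_1,\dots,v_i,z^{i+1},\dots,z^r)$ is polynomial in the mixtures, so it lies in $M$ for all of them. Taking them to be letters shows that $M$ contains every value of $\gamma$. ∎

Fix a common feature $F$ and a row $i$. For formal combinations $y,y'$ of rows, write $y\equiv y'$ if placing $y$ or $y'$ in row $i$ gives the same value of $F$, for every choice of the other rows. Since $F$ is a function of $R$, the equality $\rho(y)=\rho(y')$ implies $y\equiv y'$.

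**Claim 2 (cancellation).** *Suppose $i$ is free for the summary of column $j$, with mixture $z$. If $y[j\leftarrow z]\equiv0$, then $y[j\leftarrow a]\equiv0$ for every letter $a$.*

**Proof.** Fix the other rows. Let $v$ be column $j$ with $a$ in position $i$. By freeness,

$$\gamma(v)=\sum_k\lambda_k\,\gamma(v_k[i\leftarrow z])$$

for some columns $v_k$ and reals $\lambda_k$.

Place $y[j\leftarrow a]$ in row $i$. Every patch in the resulting combination has $v$ as its column $j$. Since $F$ depends on that column only through $\gamma$, we may replace $v$ by $\sum_k\lambda_kv_k[i\leftarrow z]$ in all these patches without changing the value.

The $k$th term now has $y[j\leftarrow z]$ in row $i$ and fixed ordinary words in the other rows. Its value is zero by hypothesis. ∎

**Claim 3 (exchange).** *Suppose positions $j\ne j'$ have the same type for the summary of row $i$, and $i$ is free for the summary of column $j$. Then exchanging the pixels at $(i,j)$ and $(i,j')$ never changes $F$.*

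**Proof.** Let $z$ be as in Claim 2. We first show that

$$y[j\leftarrow z]\equiv y'[j'\leftarrow z]\quad\Longrightarrow\quad y[j\leftarrow a]\equiv y'[j'\leftarrow a]\ \text{ for all }a.\tag{1}$$

Because the types agree, there is $y''$ with $\rho(y''[j\leftarrow a])=\rho(y'[j'\leftarrow a])$ for all $a$. Therefore

$$y''[j\leftarrow z]\equiv y'[j'\leftarrow z]\equiv y[j\leftarrow z].$$

Claim 2, applied to $y-y''$, gives $y[j\leftarrow a]\equiv y''[j\leftarrow a]\equiv y'[j'\leftarrow a]$. This proves (1).

Now fix a row $u$, and write $u(a,b)$ for $u$ with $a$ at $j$ and $b$ at $j'$. Applying (1) with $y=y'=u(z,z)$ gives $u(b,z)\equiv u(z,b)$ for every $b$. This is the hypothesis of (1) for $y=u(z,b)$ and $y'=u(b,z)$. Its conclusion is $u(a,b)\equiv u(b,a)$. ∎

**Claim 4 (counting).** *Suppose all columns use $\gamma$, and $i$ is free for $\gamma$. Let $S$ be a set of $m=2^K$ cells in row $i$, and let $a\ne b$ be letters. Two of the words $a^kb^{m-k}$, $0\le k\le m$, can replace each other on $S$ in every patch without changing $F$.*

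**Proof.** For $w\in\Sigma^S$, define a 0/1 vector $e_w$ with one coordinate for each filling of the cells outside $S$ and each value of $F$. The coordinate records whether $F$ takes that value when $S$ holds $w$.

Let $y=\sum_w\lambda_ww$, and extend it to a formal row by placing $z$ in all other positions. If $\rho$ vanishes on this row, the row is $\equiv0$. Applying Claim 2 at each position outside $S$ then gives $\sum_w\lambda_we_w=0$.

Hence the linear map $w\mapsto e_w$ has rank at most $K$. A space of dimension at most $K$ projects injectively onto at most $K$ coordinates, so it contains at most $2^K$ vectors with 0/1 entries. Two of the $m+1$ words therefore have the same $e_w$. ∎

The claims also hold with rows and columns interchanged.

**Proof of Proposition 1.** Let $I$ and $J$ be the positions that are not free for $\gamma$ and $\rho$, respectively. Partition the other positions by type. Claim 1 bounds $|I|$ and $|J|$. The rest of the proof uses only that positions outside $I$ and $J$ are free and that each class has a single type.

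By Claim 3, we may exchange two pixels of a block that share a row or a column. These exchanges generate all permutations of the block.

Next let $X$ and $X'$ agree outside one block and have the same clipped counts inside it. If their true counts differ, some letter $a$ is more frequent in $X$ and some letter $b$ is more frequent in $X'$. Both differences are multiples of $N$, and all four counts are at least $N$.

Since $N\ge m^2$, the block contains $m$ cells in one line. By rearranging the block and using Claim 4, we can turn $q$ copies of $a$ into $b$, for a fixed $q$ with $1\le q\le m$. This is possible whenever both letters occur at least $m$ times. Doing it $N/q$ times preserves $F$ and brings the counts closer to those of $X'$. Both counts stay at least $N$ throughout. Repeating gives $F(X)=F(X')$.

Finally, let $X$ and $X'$ have the same data (1) and (2). Replace the rows of $X$ in $I$ by those of $X'$. This preserves $R$, and it leaves the columns in $J$ untouched because the patches agree on $I\times J$. Then replace the columns in $J$, which preserves $C$. Then replace the blocks one at a time. No step changes $F$. ∎

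**Proof of Proposition 4.** Claims 1–3 do not use weight sharing. Keep the cells that are free in both their row and their column. This discards at most $(K-1)(r+c)$ cells.

Join two kept cells if they share a line and have the same type for that line's summary. By Claim 3, $F$ is invariant under all permutations of each connected component.

Let a component $B$ meet $r_B$ rows and $c_B$ columns. Each line meets at most $T$ components, so Cauchy–Schwarz gives

$$\sum_B\sqrt{|B|}\le\sum_B\sqrt{r_Bc_B}\le T\sqrt{rc}.$$

Thus at most $T^2/\varepsilon$ components have $\sqrt{|B|}\ge\varepsilon\sqrt{rc}/T$. The others have total size at most $(\varepsilon\sqrt{rc}/T)\cdot T\sqrt{rc}=\varepsilon rc$. ∎

## B Finite-State Pipelines

**Proof of Proposition 2(a).** Let both automata have at most $K\ge2$ states. For either one, let $\mathcal M_\ell$ be the set of state transformations induced by words of length $\ell$. This set determines $\mathcal M_{\ell+1}$ and has finitely many possible values. So we can compute $t_0$ and $p$ with $\mathcal M_{\ell+p}=\mathcal M_\ell$ for all $\ell\ge t_0$, for both automata.

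The type of position $j$ in a line of length $n$ is determined by $\mathcal M_{j-1}$ and $\mathcal M_{n-j}$. Hence positions in $(t_0,n-t_0]$ that agree modulo $p$ have the same type.

Put $t=t_0+Kp$. A position $j\in(t,n-t]$ shares its type with $j-p,\dots,j-Kp$. Since type determines freeness, Claim 1 shows that $j$ is free. The proof of Proposition 1 now applies to the border and the residue classes.

To compute $\sigma$ rows first, let the first automaton keep:

- the state of the original row automaton, and the position modulo $p$;
- the first $t$ pixels, and a buffer of the last $t$ pixels;
- clipped counts, by letter and residue, of the pixels beyond the first $t$ that have left the buffer.

The second automaton stores the first $t$ of these summaries and buffers the last $t$. It adds up the counts of the other rows by row residue. It also runs a copy of the column automaton on each border column. This uses finitely many states. The other order is symmetric. ∎

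**Proof of Proposition 2(b).** Let $F_{\rm row}$ and $F_{\rm col}$ be the two outputs, and build $\sigma$ from their first stages. With $X$ ranging over $\Sigma^{r\times c}$, define

$$\mathcal A(r,c)=\{(\sigma(X),F_{\rm row}(X))\},\qquad \mathcal B(r,c)=\{(\sigma(X),F_{\rm col}(X))\}.$$

The pipelines agree at size $(r,c)$ exactly when $\mathcal A(r,c)\cup\mathcal B(r,c)$ is the graph of a function. Necessity follows from (a). For sufficiency, note that both outputs on $X$ are paired with $\sigma(X)$.

The pair $(\sigma,F_{\rm row})$ is computed by one finite-state row pipeline. The set $S_c$ of its first-stage states reached by words of length $c$ is eventually periodic in $c$. For each of the finitely many possible sets $S$, the set of second-stage states reached by words in $S^r$ is eventually periodic in $r$. Rows can be chosen independently, so the set reached by $S_c^r$ determines $\mathcal A(r,c)$.

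Thus $\mathcal A$ is eventually periodic in each argument, with a computable threshold and period independent of the other argument. The same holds for $\mathcal B$. Checking a computable finite set of sizes therefore decides agreement. ∎

## C Analytic Summaries

Call a row $u$ *generic* if every subfamily of the vectors $\partial_1\rho(u),\dots,\partial_c\rho(u)$ has the largest rank that it attains at any row. By analyticity, generic rows form a dense open set.

Choose $J_1$ indexing a basis of the span of these vectors. Choose $J_2$, disjoint from $J_1$, indexing a basis of the span of those outside $J_1$. The same choice works at every generic row. Define $I_1$ and $I_2$ from $\gamma$ in the same way, and put $I=I_1\cup I_2$ and $J=J_1\cup J_2$.

Fix a patch $Z$ whose rows and columns are all generic. Such patches are dense. Write $F_{ij}=\partial F/\partial X_{ij}$.

**Claim 5.** *The following statements, and their transposes, hold near $Z$.*

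*(a) Any small change to a column outside $I_1$ can be compensated by a small change in $I_1$ that restores its summary. We call this a column move.*

*(b) Column moves outside column $j$ preserve $F_{ij}$ for all $i$.*

*(c) If $\sum_k\lambda_k\partial_k\rho(X_i)=0$, then $\sum_k\lambda_kF_{ik}(X)=0$.*

**Proof.** By the constant rank theorem, the nearby fibers of $\gamma$ are graphs over the coordinates outside $I_1$, varying continuously. This gives (a).

For (b), the patches before and after the moves still have equal column summaries when the same number is added to pixel $(i,j)$ of both. They then have equal values of $F$, and we differentiate in that number.

For (c), the vector $\lambda$ is tangent to a fiber of $\rho$, and $F$ is constant as row $i$ moves in that fiber. ∎

**Proof of Proposition 3.** Let $X$ be near $Z$. Use column moves in $J_2$ to obtain $X'$ with $X'_{lk}=Z_{lk}$ for all $l\notin I_1$ and $k\in J_2$. Now fix $i\notin I$ and $j\notin J$. Note that $X'$ does not depend on $i$ or $j$.

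*Step 1.* At the row $Z_i[j\leftarrow x]$, for $x$ near $Z_{ij}$, write

$$\partial_j\rho=\sum_{k\in J_2}\alpha_{ijk}(x)\,\partial_k\rho .$$

The coefficients are analytic in $x$. Since $i\notin I_1$, column moves outside $J_2\cup\{j\}$ turn row $i$ of $X'$ into $Z_i[j\leftarrow X_{ij}]$. Apply (c) at that patch, and carry the derivatives back using (b). This gives

$$F_{ij}(X)=F_{ij}(X')=\sum_{k\in J_2}\alpha_{ijk}(X_{ij})\,F_{ik}(X').\tag{2}$$

*Step 2.* For $k\in J_2$, write $\partial_i\gamma(Z^k)=\sum_{l\in I_2}\beta_{ilk}\,\partial_l\gamma(Z^k)$. Since $k\notin J_1$, row moves in the rows of $I_1$ turn column $k$ of $X'$ into $Z^k$. These moves preserve the derivatives in row $i$ and in the rows of $I_2$. The transpose of (c) gives

$$F_{ik}(X')=\sum_{l\in I_2}\beta_{ilk}\,F_{lk}(X').\tag{3}$$

*Step 3.* Define

$$\phi_{ij}(x)=\Big(\beta_{ilk}\int_{Z_{ij}}^x\alpha_{ijk}(\xi)\,d\xi\Big)_{(l,k)\in I_2\times J_2}.$$

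This has at most $d^2$ components and does not depend on $F$. By (2) and (3),

$$F_{ij}(X)=\phi_{ij}'(X_{ij})\cdot\big(F_{lk}(X')\big)_{(l,k)\in I_2\times J_2}.$$

The second factor is the same for all $i\notin I$ and $j\notin J$.

Let $\Phi(X)$ list the pixels on the exceptional lines together with $\sum\phi_{ij}(X_{ij})$. We have shown that $\ker D\Phi(X)\subseteq\ker DF(X)$ on a neighborhood of $Z$. On a dense open subset of that neighborhood, $\Phi$ has locally constant rank. In a constant rank chart for $\Phi$, the function $F$ is constant along the fibers, so it is a $C^1$ function of $\Phi$. ∎

## D The Information Inequality

**Claim 6.** *If $U-A-Y$ is a Markov chain of finite random variables and $A\sim\mu$, then $\mathrm I(U;Y)\le\kappa(\mu)\,\mathrm I(U;A)\,\mathrm I(A;Y)$.*

**Proof.** Let $P_u$ and $P_y$ be the laws of $A$ given $U=u$ and given $Y=y$. The Markov property gives $p(u,y)=p(u)p(y)\langle P_u,P_y\rangle$. Hence

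$$\mathrm I(U;Y)=\sum_{u,y}p(u)p(y)\,\varphi(\langle P_u,P_y\rangle).\tag{4}$$

Bound each value of $\varphi$ by $\kappa\, D(P_u\|\mu)D(P_y\|\mu)$ and sum. ∎

**Claim 7.** *For fair bits, $\kappa=1/\ln^22$.*

**Proof.** Use the letters $\pm1$, and let $P$ and $P'$ have means $\theta$ and $\theta'$. Then $\langle P,P'\rangle=1+\theta\theta'$ and $D(P\|\mu)=\psi(\theta^2)$, where

$$\psi(x)=\sum_{n\ge1}\frac{x^n}{2n(2n-1)},\qquad\psi(1)=\ln2.$$

The choice $\theta=1$, $\theta'=-1$ gives the ratio $1/\ln^22$.

For the upper bound, put $x=|\theta\theta'|$. Cauchy–Schwarz gives $\psi(\theta^2)\psi(\theta'^2)\ge\psi(x)^2$. The Taylor series of $\varphi$ gives $\varphi(1+\theta\theta')\le\sum_{n\ge2}x^n/(n(n-1))$. So it suffices to prove that

$$G(x)=\psi(x)^2-\ln^22\sum_{n\ge2}\frac{x^n}{n(n-1)}$$

is nonnegative on $[0,1]$. Note that $G(1)=0$.

Put $O_n=\sum_{k=1}^{n-1}\frac1{2k-1}$, $E_n=\sum_{k=1}^{n-1}\frac1{2k}$ and $B_n=nO_n-(n-1)E_n$. By partial fractions, the coefficient of $x^n$ in $\psi^2$ is

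$$\frac{O_n}{n-1}-\frac{2(O_n+E_n)}{2n-1}+\frac{E_n}{n}=\frac{B_n}{n(n-1)(2n-1)}.$$

Its coefficient in $G$ therefore has the sign of $B_n-(2n-1)\ln^22$. This is positive for $n=2,3,4$, where $B_n=\frac32,\frac52,\frac{203}{60}$. For $n\ge4$,

$$B_{n+1}-B_n=O_n-E_n+\frac3{4n-2}<\ln2+\frac3{14}<2\ln^22.$$

The coefficients of $G$ sum to zero, so they are nonnegative up to some index $n_0$ and negative afterwards. Comparing term by term gives $G(x)\ge x^{n_0}G(1)=0$. ∎

**Proof of Proposition 5.** Write $R_i=\rho(X_i)$ and $C_j=\gamma(X^j)$.

*The inequality.* The chain rule and data processing give

$$\mathrm I(R;C)=\sum_i\mathrm I(R_i;C\mid R_{<i})\le\sum_i\mathrm I(R_i;C,X_{<i}).$$

Fix $i$, and set

$$Y_j=(C_j,X_{1j},\dots,X_{i-1,j}),\qquad U_j=(R_i,X_{i1},\dots,X_{i,j-1}).$$

The pairs $(X_{ij},Y_j)$ are independent across $j$. Consequently $Y_{<j}$ is independent of $Y_j$ given $U_j$, and $U_j-X_{ij}-Y_j$ is a Markov chain. Therefore

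$$\mathrm I(R_i;C,X_{<i})=\sum_j\mathrm I(R_i;Y_j\mid Y_{<j})\le\sum_j\mathrm I(U_j,Y_{<j};Y_j)=\sum_j\mathrm I(U_j;Y_j).$$

By Claim 6 and the independence of the pixels, the $j$th term is at most $\kappa\,a_jb_i$, where

$$a_j=\mathrm I(R_i;X_{ij}\mid X_{i1},\dots,X_{i,j-1}),\qquad b_i=\mathrm I(C_j;X_{ij}\mid X_{1j},\dots,X_{i-1,j}).$$

Weight sharing makes $a_j$ independent of $i$, and $b_i$ independent of $j$. By the chain rule, $\sum_ja_j=H(\rho)$ and $\sum_ib_i=H(\gamma)$. Summing over $i$ and $j$ proves the inequality.

*Optimality.* Fix rational distributions $P,P'\ne\mu$, and let $r=c=n$ grow through multiples of their denominators. Let $\rho$ indicate that a row has empirical distribution $P$, and let $\gamma$ indicate that a column has empirical distribution $P'$. Call the probabilities of these events $\alpha$ and $\beta$.

Stirling's formula gives $\ln(1/\alpha)=nD(P\|\mu)+O(\ln n)$, and similarly for $\beta$. Hence

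$$H(\rho)H(\gamma)=(1+o(1))\,n^2\alpha\beta\,D(P\|\mu)\,D(P'\|\mu).$$

Now $R_i-X_{ij}-C_j$ is a Markov chain. The law of $X_{ij}$ is $P$ given $R_i=1$, and $P'$ given $C_j=1$. All terms in (4) are nonnegative, so $\mathrm I(R_i;C_j)\ge\alpha\beta\,\varphi(\langle P,P'\rangle)$. The $R_i$ are mutually independent, as are the $C_j$, and so

$$\mathrm I(R;C)\ge\sum_{i,j}\mathrm I(R_i;C_j)\ge n^2\alpha\beta\,\varphi(\langle P,P'\rangle).$$

Divide the two estimates and let $n\to\infty$. Rational pairs are dense, so no constant below $\kappa(\mu)$ works.

*Size of the constant.* Put $\mu_{\min}=\min_a\mu(a)$. We have $\varphi(x)\le(x-1)^2$, and

$$|\langle P,P'\rangle-1|=\Big|\sum_a\frac{(P(a)-\mu(a))(P'(a)-\mu(a))}{\mu(a)}\Big|\le\frac{\|P-\mu\|_1\,\|P'-\mu\|_1}{2\mu_{\min}}.$$

Pinsker's inequality $\|P-\mu\|_1^2\le2D(P\|\mu)$ now gives $\kappa(\mu)\le\mu_{\min}^{-2}$. Claim 7 gives the value for fair bits. ∎
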